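# Duplication Stability and Learning Rates for Ranking Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Zhou proved that a bipartite ranking problem with bounded cost is learnable if and only if it has a universally average stable asymptotic empirical risk minimizer (AERM). Their equivalence loses a polynomial factor in the rate, and it does not determine how many instances are needed. In this paper, we show that stability determines the minimax rate up to a universal constant. An algorithm trained on $m$ positives and $n$ negatives has *duplication stability* $(k,l)$ if overwriting a random positive by a copy of a random positive multiplies the probability of every outcome by at most $1+k/m^2$, and likewise for negatives with $1+l/n^2$. We prove that, at any single sample size with $m/k$ and $n/l$ above a universal constant, the best AERM rate of such algorithms has the order of the minimax excess risk for $k$ positives and $l$ negatives. There is no logarithmic factor, no additive term and no boundedness assumption. The same construction extends the theorem of Gao and Zhou to unbounded costs with only a constant loss in rate. We also show that average stability cannot replace duplication stability in our characterization.

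## 1 Introduction

A characterization of learnability is most informative when it also gives the amount of data required. The VC dimension does both for binary classification [Blumer *et al.*, 1989]. For general costs, learning may be possible without uniform convergence, and Shalev-Shwartz *et al.* [2010] showed that learnability is then equivalent to the existence of a stable AERM.

In bipartite ranking, the learner receives $m$ positive and $n$ negative instances and pays a cost on pairs with one instance from each class. The two sample sizes may be very different, as when few documents are relevant to a query. Gao and Zhou [2013, Theorem 4] proved that a ranking problem with bounded cost is learnable if and only if it has a universally average stable AERM. From a learner with rate $\epsilon(m,n)$ they obtain an AERM with rate $\epsilon(m^{1/4},n^{1/4})$ plus terms proportional to the bound on the cost. Thus the rate $m^{-1/2}$ becomes $m^{-1/8}$.

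In this paper, we give a characterization that is tight up to constants. Let $\epsilon^*(k,l)$ be the minimax excess risk with $k$ positives and $l$ negatives. We introduce duplication stability, and denote by $\sigma_{m,n}(k,l)$ the best AERM rate at sample size $(m,n)$ among algorithms with duplication stability $(k,l)$. Our main result (Theorem 4) is that, for a universal constant $C$ and every nonnegative cost,

$$\epsilon^*(k,l)/C\ \le\ \sigma_{m,n}(k,l)\ \le\ C\,\epsilon^*(k,l)\qquad (k,l\ge4,\ m\ge Ck,\ n\ge Cl).$$

The trade-off between fit and stability at one sample size therefore determines the learning rate at all sufficiently smaller sizes, for every ratio of the two classes.

The algorithm behind the upper bound also has average stability $O(\epsilon^*(k,l)(k/m+l/n))$. This removes both the boundedness assumption and the polynomial loss from the theorem of Gao and Zhou. Average stability itself cannot give our lower bound: an arbitrarily hard ranking problem may have an exact empirical risk minimizer that is far more average stable than any accurate algorithm for a class of two functions.

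Section 2 reviews related work, and Section 3 fixes the setting. Section 4 shows that the empirical optimum converges at the learning rate. Section 5 defines duplication stability and proves the characterization. Section 6 concludes.

## 2 Related Work

Agarwal and Roth [2005] gave a sufficient condition and a separate necessary condition for learnability under the bipartite ranking loss. Agarwal and Niyogi [2009] extended to ranking the generalization bounds of Bousquet and Elisseeff [2002] for uniformly stable algorithms. The closest works to ours are [Gao and Zhou, 2013] and [Shalev-Shwartz *et al.*, 2010]. We take from them the idea of applying a learner's guarantee to distributions supported on sampled points. Their proofs bound the contribution of reused instances by the range of the cost, which causes a polynomial loss and gives nothing for unbounded costs.

Trade-offs between stability and accuracy are known for particular problems. Chen *et al.* [2018] treated convex optimization, and Shen *et al.* [2019] treated convex pairwise learning. Dagan and Feldman [2020] determined the cost of uniform stability for VC classes up to logarithms, and Chakraborty *et al.* [2026] obtained sharp trade-offs for several estimation tasks. Bagging and other ensembles stabilize arbitrary algorithms with bounded outputs [Soloff *et al.*, 2024; Barber and Samworth, 2026], but those guarantees do not concern excess risk.

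Our definition is an averaged, one-sided inequality of the kind used in differential privacy [Dwork *et al.*, 2006]. Wang *et al.* [2016] characterized private learnability by private AERMs, and showed that it is strictly stronger than learnability. Our proofs use the population model of Moran [1958] and its genealogy, the coalescent of Kingman [1982]. Example 1 adapts the construction of Ben-David *et al.* [2019].

## 3 Background

A ranking problem consists of an instance space $\mathcal X$, a function class $\mathcal H$ and a cost $c:\mathcal H\times\mathcal X\times\mathcal X\to[0,\infty)$. Bounded costs of either sign are covered by adding a constant. For distributions $P$ of positives and $Q$ of negatives, put

$$R(h;P,Q)=E_{x\sim P,\,y\sim Q}[c(h,x,y)],\qquad R^*(P,Q)=\inf_{h\in\mathcal H}R(h;P,Q).$$

The pair $(P,Q)$ is *admissible* if $R^*(P,Q)<\infty$, and then the regret of $h$ is $\Delta(h;P,Q)=R(h;P,Q)-R^*(P,Q)\ge0$. Suprema over $P,Q$ range over admissible pairs. As usual, we assume that the quantities whose expectations we take are measurable.

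Since $R^*$ is an infimum of functions linear in $P$, every random distribution $P'$ with mean $P$ satisfies

$$E[R^*(P',Q)]\le R^*(P,Q),\tag{1}$$

and likewise in $Q$. In particular, the random pairs used below are almost surely admissible.

An *$(m,n)$-algorithm* $A$ maps $S=(x_1,\dots,x_m)$ and $T=(y_1,\dots,y_n)$ to a random function $A_{S,T}\in\mathcal H$. We allow randomization, which the construction of Gao and Zhou also uses. Let $\hat S$ and $\hat T$ be the empirical distributions. With $S\sim P^m$ and $T\sim Q^n$ independent, define

$$\begin{aligned}
\epsilon_{\rm con}(A)&=\sup_{P,Q}E[\Delta(A_{S,T};P,Q)],\\
\epsilon_{\rm erm}(A)&=\sup_{P,Q}E[\Delta(A_{S,T};\hat S,\hat T)],\\
\beta(A)&=\sup_{P,Q}\big|E[R(A_{S,T};P,Q)]-E[R(A_{S,T};\hat S,\hat T)]\big|,
\end{aligned}$$

where $\beta(A)=\infty$ if one of its expectations is infinite. These are the universal rates of consistency, of empirical risk minimization and of average stability. For symmetric algorithms, $\beta$ agrees with the definition by replacement of one pair [Gao and Zhou, 2013, Definition 5 and Eqs. (3)–(4)]. By Eq. (1),

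$$\epsilon_{\rm con}(A)\le\epsilon_{\rm erm}(A)+\beta(A).\tag{2}$$

A family of algorithms, one for each $(m,n)$, is a *universal AERM* if $\epsilon_{\rm erm}\to0$ as $m,n\to\infty$. It is *universally average stable* if $\beta\to0$.

**Definition 1** *The minimax rate $\epsilon^*(m,n)$ is the infimum of $\epsilon_{\rm con}(A)$ over $(m,n)$-algorithms. The problem is learnable if $\epsilon^*(m,n)\to0$ as $m,n\to\infty$.*

We also need risks that are empirical on one side only. Write $P^0=P$, $P^1=\hat S$, $Q^0=Q$ and $Q^1=\hat T$. For $a,b\in\{0,1\}$, let

$$r_{ab}(A)=E[R(A_{S,T};P^a,Q^b)],\qquad \mathcal E_{ab}(A)=\sup_{P,Q}E[\Delta(A_{S,T};P^a,Q^b)].$$

Suppose that an $(m,n)$-algorithm $A$ runs a $(k,l)$-algorithm $L$ on distinct positions chosen independently of the data. The other instances are independent of the output. Hence, with $p=k/m$ and $q=l/n$,

$$r_{11}(A)=(1-p)(1-q)\,r_{00}(L)+p(1-q)\,r_{10}(L)+(1-p)q\,r_{01}(L)+pq\,r_{11}(L).\tag{3}$$

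## 4 Empirical Optimum and Learnability

In this section, we show that the optimal empirical risk approaches the optimal risk at the learning rate, even when uniform convergence fails. Shalev-Shwartz *et al.* [2010] proved convergence for bounded one-sample problems, with a polynomial loss. Define

$$g_+(k)=\sup_{P,Q}\big\{R^*(P,Q)-E_{S\sim P^k}[R^*(\hat S,Q)]\big\},$$

and define $g_-(l)$ symmetrically.

Fix an admissible $(P,Q)$ and $b\in\{0,1\}$, and put $\phi(P')=E_T[R^*(P',Q^b)]$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d. from $P$. For a finite vector $u\ge0$ with $\|u\|_1\le1$, set

$$P_u=\sum_iu_i\delta_{\zeta_i}+(1-\|u\|_1)P,\qquad \psi(u)=\phi(P)-E[\phi(P_u)].$$

Let $\mathbf u_k$ denote the uniform probability vector of length $k$.

**Lemma 1** *The function $\psi$ is bounded, convex, symmetric and nondecreasing in each coordinate, with $\psi(0)=0$. If $u$ is a probability vector with at most $k$ nonzero coordinates, then $\psi(u)\ge\psi(\mathbf u_k)$.*

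**Proof** Eq. (1) gives $0\le\psi\le R^*(P,Q)$. Convexity holds because $\phi$ is concave and $P_u$ is affine in $u$. Averaging $P_u$ over $\zeta_i$ has the effect of setting $u_i=0$. By Eq. (1), the convex function $u_i\mapsto\psi(u)$ is therefore smallest at zero, so it is nondecreasing. The last claim follows by averaging $u$ over the permutations of $k$ coordinates containing its support. ∎

The last claim shows that $g_+$ and $g_-$ are nonincreasing. Applying their definitions one after the other, we obtain, for samples of sizes $m\ge k$ and $n\ge l$ and all $a,b$,

$$R^*(P,Q)-g_+(k)-g_-(l)\le E[R^*(P^a,Q^b)]\le R^*(P,Q).\tag{4}$$

**Theorem 1** *For all $k,l\ge1$, both $g_+(k)$ and $g_-(l)$ are at most $C_0\,\epsilon^*(k,l)$, where $C_0=48000$.*

**Proof** By symmetry it suffices to treat $g_+$. Let $L$ be a $(k,l)$-algorithm with $\epsilon_{\rm con}(L)=\epsilon<\infty$. Fix an admissible $(P,Q)$, take $b=0$, and put $d=2000k$.

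We first test $L$ on a random distribution. Let $w$ be uniform on the probability simplex of $\mathbb R^d$. Draw labels $I_1,\dots,I_k$ i.i.d. from $w$, and let $N_i$ count the label $i$. The vector $N$ is uniform on the nonnegative integer vectors with sum $k$, and $E[w_i\mid I]=(1+N_i)/(d+k)$. Let $h$ be the output of $L$ on $(\zeta_{I_1},\dots,\zeta_{I_k})$ and $T\sim Q^l$. Given $w$ and $\zeta$, these positives are i.i.d. from $P_w$, so

$$E[R(h;P_w,Q)]\le R^*(P,Q)-E[\psi(w)]+\epsilon.$$

Given the labels, the input of $L$ and $h$, the mean of $P_w$ is $P_{\bar w}$, where

$$\bar w_i=\frac{1+N_i}{d+k}\,\mathbf 1[N_i\ge1]\le\frac{2N_i}{d}.$$

Thus $E[R(h;P_w,Q)]\ge R^*(P,Q)-E[\psi(\bar w)]$, and Lemma 1 yields

$$E[\psi(w)]\le\epsilon+\tfrac12E[\psi(4N/d)].\tag{5}$$

We next bound the last term by coupling the weights and the counts in a different way. Let $\xi_1,\dots,\xi_d$ be independent standard exponentials with sum $\Sigma$, so that $w'=\xi/\Sigma$ has the law of $w$. Put $Z_i=\lfloor\xi_i/5\rfloor$ and $J=\sum_iZ_i$. The $Z_i$ are i.i.d. geometric and are independent of the remainders $\xi_i-5Z_i$. Hence, given $(J,\Sigma)$, the vector $Z$ is uniform on the nonnegative integer vectors with sum $J$. This is the law of the counts of $J$ labels generated as above.

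If $J\ge k$, obtain $N'$ by keeping $k$ of the $J$ units of $Z$ uniformly at random. Otherwise let $N'$ be an independent copy of $N$. In both cases $N'$ has the law of $N$ given $(J,\Sigma)$, so it is independent of $(J,\Sigma)$.

The variable $J$ dominates a binomial variable with mean $de^{-5}\ge13k$. Chebyshev's inequality gives $\Pr[J\ge k]\ge1-13/144>0.9$. By the Cauchy–Schwarz inequality and $E[\Sigma]=d$,

$$E[w_i'\mid N']\ge5N_i'\,E\Big[\frac{\mathbf 1[J\ge k]}{\Sigma}\Big]\ge\frac{5N_i'\Pr[J\ge k]^2}{d}\ge\frac{4N_i'}{d}.$$

Monotonicity and convexity now give $E[\psi(4N/d)]\le E[\psi(w)]$. By Eq. (5), $\psi(\mathbf u_d)\le E[\psi(w)]\le2\epsilon$. Since $(P,Q)$ was arbitrary, $g_+(d)\le2\epsilon$.

It remains to pass from $d$ to $k$. Starting from $P$, replace the current distribution $j$ times by the empirical distribution of $d$ draws from it. Each step lowers the expectation of $R^*(\cdot,Q)$ by at most $2\epsilon$. The result has the form $P_u$, where the probability vector $u$ is independent of $\zeta$. Hence $E[\psi(u)]\le2j\epsilon$.

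The support size $D_j$ of $u$ is distributed as the image size of a composition of $j-1$ independent uniform maps on $[d]$. By Bonferroni's inequality, one such map sends a set of size $D$ to a set of expected size

$$d\big(1-(1-1/d)^D\big)\le D-\binom D2\frac1d+\binom D3\frac1{d^2}\le D-\frac{D(D-1)}{3d}.$$

Therefore $e_j=E[D_j]-1$ satisfies $e_{j+1}\le e_j-e_j^2/(3d)$. Taking reciprocals, with $e_1\le d$, gives $e_j\le3d/j$. For $j=6d/k=12000$, Markov's inequality shows that $D_j\le k$ with probability at least $1/2$. Lemma 1 then gives $\psi(\mathbf u_k)\le2E[\psi(u)]\le48000\,\epsilon$. ∎

## 5 Duplication Stability and Learnability

Section 5.1 shows that average stability does not measure the difficulty of a ranking problem, and introduces duplication stability. Section 5.2 proves the two directions of our characterization.

### 5.1 Duplication Stability

One might expect a problem that needs many instances to admit only algorithms with poor average stability. For ranking this is false.

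**Example 1** *(a) For every $k$, there is a ranking problem with costs in $\{0,1\}$ and $\epsilon^*(k,k)\ge e^{-2}$ that has, for all $m,n$, an algorithm with $\epsilon_{\rm erm}=0$ and $\beta\le(2k+1)^2/(mn)$.*

*(b) There is a ranking problem with $\epsilon^*(k,k)=O(k^{-1/2})$ in which every $(m,n)$-algorithm with $\epsilon_{\rm erm}\le1/16$ has $\beta\ge1/(16m)$.*

**Proof** (a) Let $|\mathcal X|=\aleph_{2k}$. The functions are $h=\mathbf 1_U+2\cdot\mathbf 1_V$ for finite $U,V\subset\mathcal X$, with cost $\mathbf 1[x\notin U]\mathbf 1[y\notin V]$. All subsets of $\mathcal X$ and $\mathcal H$ are measurable. Every probability measure on the power set of a set of this cardinality is discrete [Ulam, 1930], so all expectations are sums.

On a set of cardinality at most $\aleph_j$, there is a map $\rho$ between finite subsets such that $Y\subseteq\rho(Y)$, and $x\in\rho(Y\setminus\{x\})$ for all but at most $j+1$ elements $x\in Y$. We construct it by induction, with $\rho(\emptyset)=\emptyset$. For $j=0$, enumerate the set and take the initial segment ending at $\max Y$. For $j\ge1$, choose a well-order in which each $u$ has at most $\aleph_{j-1}$ predecessors, and let $\rho_u$ be the map for those predecessors. Put $\rho(Y)=\{u\}\cup\rho_u(Y\setminus\{u\})$ with $u=\max Y$.

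The algorithm $U=\rho(S)$, $V=\rho(T)$ has zero empirical risk. By exchangeability, a fresh positive lies outside $U$ with probability at most $(2k+1)/(m+1)$. The corresponding event for negatives is independent, which gives the bound on $\beta$.

Now fix a $(k,k)$-algorithm and $\eta>0$. For each $Y$ of size $2k$, choose a finite set $f(Y)$ that contains $U\cup V$ with probability at least $1-\eta$ on every sample from $Y$. The free set theorem [Kuratowski, 1951] states that, for any map $f$ from the $2k$-subsets of a set of cardinality $\aleph_{2k}$ to its finite subsets, some set $Z$ of size $2k+1$ satisfies $z\notin f(Z\setminus\{z\})$ for all $z\in Z$.

Let $P=Q$ be uniform on $Z$, so that $R^*(P,Q)=0$. The sample misses an expected fraction $(1-\frac1{2k+1})^{2k}\ge1/e$ of $Z$. By Jensen's inequality, it misses both members of a test pair with probability at least $e^{-2}$. The cost is then one with probability at least $1-2\eta$. Let $\eta\to0$.

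(b) Take $\mathcal X=\{-1,0,1\}$, the functions $x\mapsto\alpha x$ with $\alpha=\pm1$, and the bipartite ranking loss $\mathbf 1[h(x)<h(y)]+\frac12\mathbf 1[h(x)=h(y)]$. Since there are two functions, empirical risk minimization has rate $O(k^{-1/2})$.

Let $Q=\delta_0$ and $P(1)=p=1-P(-1)$, and let $v(p)$ be the mean of the sign $\alpha$ returned by the algorithm. If $\hat p$ is the frequency of $1$ in $S$, the expected risk minus the expected empirical risk is

$$E[\alpha(\hat p-p)]=p(1-p)v'(p)/m.$$

Suppose that $\epsilon_{\rm erm}$ and $\beta$ are both at most $1/16$. Eq. (2) gives $v(3/4)\ge1/2$ and $v(1/4)\le-1/2$. Hence $v'(p)\ge2$ for some $p\in[1/4,3/4]$, and $\beta\ge3/(8m)$. ∎

For large $k$, the first problem is much harder than the second. Yet as $m=n\to\infty$ it is more average stable by an unbounded factor. This leads us to a different perturbation of the sample.

For an $(m,n)$-algorithm $A$, let $M_+A$ be the algorithm that draws $i,j\in[m]$ independently and uniformly, overwrites $x_i$ by $x_j$, and runs $A$. Define $M_-A$ in the same way on the negatives. We write $A'\le\kappa A$ if $\Pr[A'_{S,T}\in\mathcal G]\le\kappa\Pr[A_{S,T}\in\mathcal G]$ for all $S,T$ and all measurable $\mathcal G\subseteq\mathcal H$. The operators $M_+$ and $M_-$ act linearly on output distributions, commute, and preserve this order.

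**Definition 2** *For $\lambda,\mu>0$, an $(m,n)$-algorithm $A$ has duplication stability $(\lambda,\mu)$ if*

$$M_+A\le(1+\lambda/m^2)A\qquad\text{and}\qquad M_-A\le(1+\mu/n^2)A.$$

The scale $m^{-2}$ arises because a duplication leaves $\hat S$ unchanged on average, so first-order effects cancel. The exponential mechanism [McSherry and Talwar, 2007] illustrates this.

**Example 2** *Let $c\le B$, and let $A_{S,T}$ have density proportional to $\exp(-\theta R(h;\hat S,\hat T))$ with respect to a fixed prior. If $0<2\theta B\le\min(m,n)$, then $A$ has duplication stability $(4\theta^2B^2,4\theta^2B^2)$.*

**Proof** A duplication of a positive changes the empirical risk by an amount $d_{ij}(h)\in[-B/m,B/m]$ with mean zero over $i,j$. By Jensen's inequality, it multiplies the density by at most $\exp(-\theta d_{ij}(h)+\theta E[d_{ij}(A_{S,T})])$. By Hoeffding's lemma, the average of this factor over $i,j$ is at most $\exp(2\theta^2B^2/m^2)\le1+4\theta^2B^2/m^2$. The negatives are treated in the same way. ∎

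For $s\ge0$, let $K_s^+=\exp(sm^2(M_+-I))$, and define $K_t^-$ similarly. Thus $K_s^+A$ performs a Poisson number of duplications, with mean $sm^2$, before running $A$. We have $K_s^+K_{s'}^+=K_{s+s'}^+$. Iterating Definition 2 and averaging over the Poisson number gives

$$K_s^+K_t^-A\le e^{\lambda s+\mu t}A.\tag{6}$$

The algorithm $K_s^+A$ runs $A$ on $(x_{f(1)},\dots,x_{f(m)})$ for a random map $f$ independent of the data. Let $\Pi$ be the partition of $[m]$ into the fibers of $f$. The following facts about it are standard; see [Kingman, 1982; Berestycki, 2009].

**Lemma 2** *Let $s>0$.*

*(i) The expected number of blocks of $\Pi$ is at most $1+1/s$. For $s=2/k$, there are at most $k$ blocks with probability at least $1/2$.*

*(ii) $\Pi$ can be realized as the restriction to $[m]$ of a partition of $\mathbb N$, obtained by drawing a random finite probability vector $w$ and grouping the integers according to labels drawn i.i.d. from $w$.*

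*(iii) In this realization, let $N_i$ be the size of the $i$-th block of $\Pi$, and let $\bar w_i$ be the probability, given $\Pi$, that $m+1$ joins this block. Then $2se^{-2ms}\le\bar w_i\le2sN_i$.*

**Proof** The map $f$ is a composition of i.i.d. maps, each sending some $i$ to some $j$ and fixing all other points. Reversing their order does not change its law. In the reversed order, each pair of fibers merges at rate $2$, so $\Pi$ is Kingman's coalescent with this rate at time $s$.

If $D_s$ is the number of blocks, then $e(s)=E[D_s]-1$ satisfies $e'(s)=-E[D_s(D_s-1)]\le-e(s)^2$. Hence $e(s)\le1/s$, and Markov's inequality completes (i).

The coalescents for different $m$ are restrictions of an exchangeable partition of $\mathbb N$, which has finitely many blocks by (i). Statement (ii) is Kingman's paintbox representation of such a partition.

For (iii), condition on the history of the coalescent on $[m]$ up to time $s$. While $m+1$ is alone, it merges with each existing block at rate $2$. Let $D_{i,u}\in[1,N_i]$ count the blocks at time $u$ that lie in the $i$-th final block. Then $m+1$ joins that final block with probability

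$$\int_0^s2D_{i,u}\exp\Big(-2\int_0^uD_v\,dv\Big)du,$$

which lies between the stated bounds. ∎

Duplication stability with $\lambda=o(m)$ and $\mu=o(n)$ implies uniform stability in total variation.

**Proposition 1** *If $A$ has duplication stability $(\lambda,\mu)$, then replacing one positive by an arbitrary instance changes the output distribution by at most $\sqrt{8\lambda/m}+1/m$ in total variation. The analogous bound holds for negatives.*

**Proof** By Eq. (6), the outputs of $A$ and $K_s^+A$ are within $\lambda s$ on each sample. By Lemma 2(i) and symmetry, $K_s^+A$ reads a given position with probability at most $(1+1/s)/m$. The distance is therefore at most $2\lambda s+(1+1/s)/m$. Take $s=(2\lambda m)^{-1/2}$. ∎

### 5.2 Sufficient and Necessary Condition for Learning at a Given Rate

We start with a lemma that is needed only for unbounded costs.

**Lemma 3** *Let $m,n\ge3$. If some $(m,n)$-algorithm $A$ has duplication stability $(\lambda,\mu)$ and $\epsilon_{\rm erm}(A)<\infty$, then $\epsilon^*(k,l)<\infty$ for all $k,l$.*

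**Proof** For a fixed sample $(S,T)$, the choice $P=\hat S$, $Q=\hat T$ shows that $E[\Delta(A_{S,T};\hat S,\hat T)]\le m^mn^n\epsilon_{\rm erm}(A)$.

Let $h_{x,y}$ be the output of $A$ on $m$ copies of $x$ and $n$ copies of $y$. If $x\in S$ and $y\in T$, then $M_+^mM_-^n$ turns $(S,T)$ into this constant sample with probability at least $m^{-2m}n^{-2n}$. By Definition 2, $E[\Delta(h_{x,y};\hat S,\hat T)]\le\kappa$ for a finite $\kappa$ that does not depend on $x,y,S,T$.

Fix $x,y$, and let $x',y'$ be arbitrary. Consider the difference between the expected risks of $h_{x,y}$ and $h_{x',y'}$ under $p\delta_x+(1-p)\delta_{x'}$ and $q\delta_y+(1-q)\delta_{y'}$. It is affine in each of $p$ and $q$. Its absolute value is at most $\kappa$ for $p\in\{1/m,2/m\}$ and $q\in\{1/n,2/n\}$, and hence at most $9\kappa$ at $p=q=0$. Consequently,

$$E[c(h_{x,y},x',y')]\le\inf_hc(h,x',y')+10\kappa.$$

Integrating over $x',y'$ shows that the algorithm which always returns $h_{x,y}$ has $\epsilon_{\rm con}\le10\kappa$. ∎

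The first direction extracts a learner for small samples from a stable AERM for large samples.

**Theorem 2** *Let $A$ be an $(m,n)$-algorithm with duplication stability $(\lambda,\mu)$. For all positive integers $k\le m/(16C_0)$ and $l\le n/(16C_0)$,*

$$\epsilon^*(k,l)\le8\,e^{2\lambda/k+2\mu/l}\,\epsilon_{\rm erm}(A).$$

**Proof** Assume $\epsilon_{\rm erm}(A)<\infty$. Let $A'$ be the algorithm $K^+_{2/k}K^-_{2/l}A$, conditioned on its two random maps having images of sizes at most $k$ and $l$. This event is independent of the data, and has probability at least $1/4$ by Lemma 2(i). Eq. (6) gives $A'\le4e^{2\lambda/k+2\mu/l}A$. Since regret is nonnegative,

$$\epsilon_{\rm erm}(A')\le\epsilon':=4e^{2\lambda/k+2\mu/l}\epsilon_{\rm erm}(A).$$

Define a $(k,l)$-algorithm $L$ as follows. It draws the two conditioned maps, enlarges their images to exactly $k$ and $l$ positions, places its input at these positions, and proceeds as $A'$ does. Then Eq. (3) applies to $A'$ and $L$.

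Fix an admissible $(P,Q)$, and write $R^*=R^*(P,Q)$ and $\gamma=g_+(k)+g_-(l)$. Theorem 1 and Lemma 3 give $\gamma\le2C_0\epsilon^*(k,l)<\infty$. By Eq. (4), we have $r_{11}(A')\le R^*+\epsilon'$ and $r_{ab}(L)\ge R^*-\gamma$ for all $a,b$. Substituting into Eq. (3),

$$(1-p)(1-q)\big(r_{00}(L)-R^*\big)\le\epsilon'+(p+q)\gamma\le\epsilon'+\tfrac14\epsilon^*(k,l).$$

Here $(1-p)(1-q)\ge3/4$. Taking the supremum over $P,Q$ gives $\frac34\epsilon^*(k,l)\le\epsilon'+\frac14\epsilon^*(k,l)$, so $\epsilon^*(k,l)\le2\epsilon'$. ∎

For the converse, we show that every learner tolerates duplications, and that duplications also force it to fit its sample.

**Lemma 4** *Let $L$ be a $(k,l)$-algorithm and $b\in\{0,1\}$. Then*

$$\begin{aligned}
\mathcal E_{0b}(K_s^+L)&\le2\,\mathcal E_{0b}(L)+g_+(k)&&\text{for }0<s\le1/(4k),\\
\mathcal E_{1b}(K_s^+L)&\le4\,\mathcal E_{0b}(L)+4g_+(k)&&\text{for }s=1/(4k).
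\end{aligned}$$

*The same statements hold with the two classes interchanged.*

**Proof** Put $\epsilon=\mathcal E_{0b}(L)$ and $g=g_+(k)$, and assume both are finite. Fix an admissible $(P,Q)$, and use $\phi$ and $\psi$ from Section 4 with this value of $b$.

Apply Lemma 2 with $k$ in place of $m$. Give each block of the partition of $\mathbb N$ an independent instance from $P$, and let $z_j$ be the instance of the block containing $j$. Then $(z_1,\dots,z_k)$ has the law of the positives that $K_s^+L$ passes to $L$. By Lemma 2(ii), the $z_j$ are conditionally i.i.d. from a random distribution $W$ with mean $P$. Put $\Gamma=\phi(P)-E[\phi(W)]\ge0$, and let $h$ be the output of $L$ on $(z_1,\dots,z_k)$ and $T\sim Q^l$. The guarantee of $L$ under $(W,Q)$ gives

$$E[R(h;W,Q^b)]\le\phi(P)-\Gamma+\epsilon.\tag{7}$$

In the notation $P_u$, let $\zeta_i$ be the instance of the $i$-th block of $\Pi$. Given $\Pi$, these instances, $T$ and $h$, the law of $z_{k+1}$ is $P_{\bar w}$. Hence the left side of Eq. (7) equals

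$$E[R(h;\delta_{z_{k+1}},Q^b)]=E[R(h;P_{\bar w},Q^b)].$$

For the first claim, take $a=0$, $\eta=1/2$ and $v=0$. For the second, take $a=1$, $\eta=1/4$ and $v_i=1/k$ for each block of $\Pi$. In both cases

$$E[R(h;P_v,Q^b)]=r_{ab}(K_s^+L).$$

For $a=1$, this holds because $K_s^+L$ reads one position of its sample per block, and its other positives are independent of the output.

Put $u=(\bar w-\eta v)/(1-\eta)$, so that $P_{\bar w}=\eta P_v+(1-\eta)P_u$. We have $u\ge0$, since in the second case Lemma 2(iii) gives $\bar w_i\ge e^{-1/2}/(2k)\ge1/(4k)$. We also have $u\le2\bar w\le4sN\le N/k$.

The distribution $P_{N/k}$ is the empirical distribution of $z_1,\dots,z_k$, which are i.i.d. given $W$. Conditioning on $W$ and $T$ therefore gives $E[\psi(N/k)]\le\Gamma+g$. By Lemma 1,

$$E[R(h;P_u,Q^b)]\ge\phi(P)-E[\psi(u)]\ge\phi(P)-\Gamma-g.$$

Substituting into Eq. (7), we obtain

$$\eta\big(r_{ab}(K_s^+L)-\phi(P)\big)\le\epsilon+(1-\eta)g-\eta\Gamma\le\epsilon+(1-\eta)g.$$

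For $a=0$ this is the first claim. For $a=1$, the second claim follows on adding $\phi(P)-E[R^*(\hat S,Q^b)]\le g$. ∎

**Theorem 3** *Let $L$ be a $(k,l)$-algorithm with $\epsilon_{\rm con}(L)=\epsilon<\infty$, and put $C_1=1225(1+2C_0)$. For all $m\ge k$ and $n\ge l$, there is a symmetric $(m,n)$-algorithm $A$ that calls $L$ once, has duplication stability $(4k,4l)$, and satisfies*

$$\epsilon_{\rm erm}(A)\le C_1\epsilon,\qquad\epsilon_{\rm con}(A)\le C_1\epsilon,\qquad\beta(A)\le C_1\epsilon\Big(\frac km+\frac ln\Big).$$

**Proof** Define the $(k,l)$-algorithms

$$L_1=\int_0^\infty\!\!\int_0^\infty4ke^{-4ks}\,4le^{-4lt}\,K_s^+K_t^-L\;ds\,dt,\qquad L_2=K^+_{1/(4k)}K^-_{1/(4l)}L_1.$$

Let $A=\mathcal UL_2$, where $\mathcal U$ selects the input of a $(k,l)$-algorithm through independent uniform injections $[k]\to[m]$ and $[l]\to[n]$.

We first verify stability. Since the operators commute, $L_2=\int_0^\infty4ke^{-4ks}K_s^+L'\,ds$ for some algorithm $L'$. We have $\frac d{ds}K_s^+=k^2(M_+-I)K_s^+$, so integration by parts gives

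$$k^2(M_+-I)L_2=4k(L_2-L')\le4kL_2.$$

Now perform one duplication on $m$ positives and then select $k$ positions. With probability $k(k-1)/m^2$, the duplication involves two distinct selected positions, and it acts as a uniform duplication between distinct positions of the subsample. Otherwise the selected entries come from $k$ distinct original positions, which are uniform by symmetry. Therefore

$$m^2(M_+-I)\,\mathcal UL_2=\mathcal U\,k^2(M_+-I)L_2\le4k\,\mathcal UL_2.$$

This says $M_+A\le(1+4k/m^2)A$. The negatives are treated in the same way.

We next bound the risks. Put $\gamma=g_+(k)+g_-(l)$, which is at most $2C_0\epsilon$ by Theorem 1. Split the times $s$ and $t$ into $\lceil4ks\rceil$ and $\lceil4lt\rceil$ equal steps. By the first part of Lemma 4, each step at most doubles $\mathcal E_{00}+\gamma$. Hence

$$\mathcal E_{00}(K_s^+K_t^-L)+\gamma\le2^{\lceil4ks\rceil+\lceil4lt\rceil}(\epsilon+\gamma).$$

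A standard exponential $\xi$ satisfies $E[2^{\lceil\xi\rceil}]\le2/(1-\ln2)<7$, so $\mathcal E_{00}(L_1)+\gamma\le49(\epsilon+\gamma)$. Apply Lemma 4 once more to the negatives and then to the positives. Each application costs a factor of at most $5$, and we obtain

$$\mathcal E_{ab}(L_2)+\gamma\le1225(\epsilon+\gamma)\le C_1\epsilon\qquad\text{for all }a,b\in\{0,1\}.$$

Fix an admissible $(P,Q)$ and write $R^*=R^*(P,Q)$. By Eq. (4), all four numbers $r_{ab}(L_2)$ lie in the interval $[R^*-\gamma,\ R^*-\gamma+C_1\epsilon]$. Since $r_{00}(A)=r_{00}(L_2)$, the bound on $\epsilon_{\rm con}(A)$ follows. By Eq. (3), $r_{11}(A)$ is a convex combination of the four numbers, with weight at least $1-k/m-l/n$ on $r_{00}(L_2)$. This gives the bound on $\beta(A)$. Finally, $E[R^*(\hat S,\hat T)]\ge R^*-\gamma$ by Eq. (4), which gives the bound on $\epsilon_{\rm erm}(A)$. ∎

Neither theorem assumes any regularity of the minimax rate. Together they show that a doubling property always holds.

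**Corollary 1** *There is a universal constant $C_2$ such that $\epsilon^*(k,l)\le C_2\,\epsilon^*(2k,2l)$ for every ranking problem and all $k,l\ge1$.*

**Proof** Apply Theorem 3 to a $(2k,2l)$-algorithm, with $m$ and $n$ large. The result has duplication stability $(8k,8l)$, so Theorem 2 gives the claim with $C_2=8e^{32}C_1$. ∎

Let $\sigma_{m,n}(k,l)$ be the infimum of $\epsilon_{\rm erm}(A)$ over $(m,n)$-algorithms with duplication stability $(k,l)$. We can now state the main result.

**Theorem 4** *There is a universal constant $C$ such that the following hold for every ranking problem with a nonnegative, possibly unbounded, cost.*

*(i) For all integers $k,l\ge4$, $m\ge Ck$ and $n\ge Cl$,*

$$\epsilon^*(k,l)/C\le\sigma_{m,n}(k,l)\le C\,\epsilon^*(k,l).$$

*(ii) For all $m,n\ge1$, with the infimum over $(m,n)$-algorithms,*

$$\epsilon^*(m,n)\le\inf_A\{\epsilon_{\rm erm}(A)+\beta(A)\}\le C\,\epsilon^*(m,n).$$

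*(iii) The following are equivalent: the problem is learnable; it has a universally average stable universal AERM; it has a universal AERM with duplication stability $(o(m),o(n))$.*

**Proof** (i) Theorem 2 gives $\epsilon^*(k,l)\le8e^4\sigma_{m,n}(k,l)$. Theorem 3 gives $\sigma_{m,n}(k,l)\le C_1\epsilon^*(\lfloor k/4\rfloor,\lfloor l/4\rfloor)$. We have $8\lfloor k/4\rfloor\ge k$ and $8\lfloor l/4\rfloor\ge l$, and $\epsilon^*$ is nonincreasing in each argument. Three applications of Corollary 1 therefore yield $\sigma_{m,n}(k,l)\le C_1C_2^3\,\epsilon^*(k,l)$.

(ii) The left inequality is Eq. (2). The right one is Theorem 3 with $(k,l)=(m,n)$.

(iii) The first two statements are equivalent by (ii). If the problem is learnable, Theorem 3 with $k=\lceil\sqrt m\rceil$ and $l=\lceil\sqrt n\rceil$ gives the third. Conversely, suppose a universal AERM has duplication stability $(\lambda,\mu)=(o(m),o(n))$. For large $m,n$, Theorem 2 with $k=\lceil\lambda\rceil$ and $l=\lceil\mu\rceil$ gives $\epsilon^*(m,n)\le\epsilon^*(k,l)\le8e^4\epsilon_{\rm erm}\to0$. ∎

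Our proofs use the fact that the risk is linear in each of $P$ and $Q$. Without it, part (i) can fail by a polynomial factor.

**Example 3** *For every $r\ge3$, there is a cost on lists of $r$ positives with $\epsilon^*(k,l)\le\lfloor k/r\rfloor^{-1/2}$ for $k\ge r$, such that, for $m\ge2r^2$, every algorithm with $\epsilon_{\rm erm}\le1/16$ and duplication stability $(\lambda,\mu)$ has $\lambda\ge\frac12\lfloor r(r-1)/4\rfloor$.*

**Proof** Let $\mathcal X=[0,1]$. A hypothesis $h\in\{0,1\}$ predicts whether the list contains a repeated instance, and its risk under $P$ is its error probability on $r$ independent draws from $P$. A majority vote over $\lfloor k/r\rfloor$ disjoint lists has the stated rate.

Put $D=\lfloor r(r-1)/4\rfloor$. Under the uniform distribution on $m$ distinct points, a repetition has probability at most $1/4$, so $h=1$ has regret at least $1/2$. Under a distribution on at most $D$ points, a repetition has probability at least $1-e^{-r(r-1)/(2D)}\ge3/4$, so $h=0$ has regret at least $1/2$.

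Let $P$ be uniform on $[0,1]$ and $s=2/D$. The algorithm $A$ returns $1$ with probability at most $1/8$. By Lemma 2, the input that $K_s^+A$ passes to $A$ is a mixture of i.i.d. samples, and has at most $D$ distinct positives with probability at least $1/2$. Thus $K_s^+A$ returns $1$ with probability at least $1/2-1/8$. Eq. (6) gives $e^{\lambda s}\ge3$, so $\lambda\ge D/2$. ∎

## 6 Conclusion and Future Work

Gao and Zhou [2013] showed that stability decides whether a bipartite ranking problem with bounded cost is learnable. We have shown that it also decides the rate, for arbitrary nonnegative costs. Up to a universal factor in the error, learning from $k$ positives and $l$ negatives is equivalent to minimizing the empirical risk of a larger sample with duplication stability $(k,l)$. The same construction gives an average stable AERM at the minimax rate for every pair of sample sizes.

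Our algorithms are randomized, and our constants are large and have not been optimized. Example 1(a) uses an uncountable instance space, and we do not know whether the same separation occurs on countable spaces. Example 3 shows that the linear relation between duplication stability and sample size fails for listwise costs. It remains open which notion of stability determines the rate in that setting.
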